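\documentclass[onecolumn]{autart}
\usepackage{natbib,amsmath,amssymb}

\newtheorem{thm1}{\bf Theorem}
\newtheorem{cor1}{\bf Corollary}
\newtheorem{lem1}{\bf Lemma}
\newtheorem{defn1}{\bf Definition}
\newtheorem{rem1}{\bf Remark}
\newtheorem{prop1}{\bf Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\AAA}{\mathcal{A}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\sS}{\mathsf{s}}
\newcommand{\sE}{\mathsf{e}}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}

\begin{document}

\begin{frontmatter}

\title{Decidability Thresholds for Graph-independent Stability of Heterogeneous Linear Multi-agent Systems under Rank-deficient Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether one can verify that a finite library of agent types is stable in every network built from it, whatever the number of agents, their placement, and the connected, undirected, weighted graph that couples them diffusively.
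For linear agents with rational data and positive semi-definite coupling matrices, we determine exactly how many types an algorithm can handle.
Under strong coupling a network follows its blended dynamics, which can depend on the graph when the coupling is rank-deficient.
Asymptotic stability of the blended dynamics on all networks is shown to be decidable for two types and undecidable for three.
At finite gain, asymptotic stability of all networks is known to be decidable for one type.
We prove that it is undecidable for two, even if they share one coupling matrix.
It is also undecidable for 24 types with identity coupling.
Stability fails through a zero eigenvalue in the two-type construction, and through exponential growth in the other two.
The positive result rests on a master stability function for the blended dynamics of two possibly nonlinear types, valid for every placement on every such graph.
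The negative results hold in fixed, though large, state dimension.
They imply that no algorithmically checkable family of plug-and-play certificates is both sound and complete.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Consider $N$ agents that evolve according to
\begin{equation}\label{eq:sys}
\dot x_i = f_{\tau(i)}(t,x_i) + kB_{\tau(i)}\sum_{j=1}^N \alpha_{ij}(x_j-x_i), \qquad x_i\in\R^n,
\end{equation}
with coupling gain $k>0$.
The type $\tau(i)$ of agent $i$ is drawn from a {\em library} of $r$ pairs $(f_a,B_a)$.
Each $f_a$ and its Jacobian in $x$ are continuous, and each $B_a$ is symmetric and positive semi-definite.
A {\em network} consists of a number $N\ge1$, a connected undirected graph with real weights $\alpha_{ij}=\alpha_{ji}\ge0$, and a type assignment $\tau$.
The library is {\em linear} if $f_a(t,x)=A_ax$.
Whenever a library is the input of an algorithm, it is linear and its matrices are rational.

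As $k\to\infty$, the system \eqref{eq:sys} follows a reduced model called the blended dynamics \citep{lee}; see \citep{kim,panteley} for its predecessors.
If this model is stable, the initial conditions are forgotten, which makes the approach attractive for plug-and-play operation.
In such operation the designer chooses the library but does not know the network.
\citet[end of Section 3]{lee} point out the resulting obstacle.
Under non-identical rank-deficient coupling the blended dynamics depends on the graph, so its stability is hard to verify when the graph is unknown.
They proceed with special cases in which the dependence disappears.
Our subject is the verification problem itself, together with its counterpart at finite gain.

\begin{defn1}
A linear library is {\em blended-stable} if the blended dynamics of every network is asymptotically stable.
It is {\em plug-and-play stable} if \eqref{eq:sys} is asymptotically stable for every network and every $k>0$.
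\end{defn1}

We settle the decidability of both properties for every number of types.
\begin{center}
\begin{tabular}{l|l|l}
 & decidable & undecidable \\ \hline
blended stability & $r\le2$ (Theorem \ref{thm:two}) & $r\ge3$ (Theorem \ref{thm:three}) \\
plug-and-play stability & $r=1$ (classical) & $r\ge2$, even with a common $B_a$ (Theorem \ref{thm:common})
\end{tabular}
\end{center}
Thus the strong coupling limit allows exactly one more type to be verified.
Plug-and-play stability remains undecidable in the most familiar case $B_a=I_n$, if 24 types are allowed (Theorem \ref{thm:identity}).

For identical agents, all graphs are covered by the one-parameter family $A-\mu B$, $\mu\ge0$.
This is the master stability function of \citet{pecora}; see also \citep{fax}.
Its extension to heterogeneous networks has been pursued for a long time.
\citet{sun} treat nearly identical agents.
\citet{sorrentino} treat two groups joined by a bipartite coupling with constant row sums, which is the closest predecessor of our positive result.
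\citet{zhang} allow large mismatches through a simultaneous block diagonalization, whose blocks depend on the given network.
Recently, \citet{peng} showed that Laplacian eigenvalues alone do not determine the stability of a heterogeneous network.
We find that, in the strong coupling limit, two types always admit a master stability function.
Its argument is the cosine of a principal angle between the two populations, and no symmetry or regularity of the graph is needed.

A second line of research seeks local certificates that guarantee stability on every graph.
It includes dissipativity \citep{moylan}, frequency-domain conditions \citep{lestas,pates}, and the certificates now being developed for power grids \citep{huang,gorbunov}.
Much of this work aims at reducing conservatism.
Our negative results show that, for general linear agents, conservatism cannot be removed by any method that a computer can check.

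Undecidability is known for the boundedness of matrix products \citep{bt}, for families of concurrent programs \citep{apt}, and for spectral gaps of quantum lattices \citep{cubitt}.
We borrow standard encodings of undecidable problems from \citep{paterson,bc,richardson}.
The difficulty here is that each network is a finite-dimensional time-invariant linear system with reciprocal links, and that its shape is not prescribed.
A reduction must therefore keep all graphs stable on a negative instance, including the graphs that encode nothing.
For three types we achieve this by writing the loop gain of the synchronized variable as the expected output of an automaton that reads the types visited by a random walk.
The sign of this gain decides stability, however small its magnitude is.
To our knowledge, undecidability has not been established before for either property of Definition 1.

Section \ref{sec:form} rewrites the blended dynamics and introduces coordinates for two types.
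Section \ref{sec:blended} states the results on blended stability, and Section \ref{sec:finite} those at finite gain.
Consequences are drawn in Section \ref{sec:app}.
The theorems are proved in the Appendix.

{\em Notation:}
$\LL$ is the Laplacian of the network and $1_N$ is the vector of ones.
We write $B^+$ for the pseudo-inverse, $\otimes$ for the Kronecker product, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm.
For a word $w=e_1\cdots e_\ell$ and matrices $T_e$, we put $|w|=\ell$ and $T_w=T_{e_1}\cdots T_{e_\ell}$.
The empty word is $\emptyset$.
A matrix of size zero counts as Hurwitz.

\section{Coordinates for the Blended Dynamics}\label{sec:form}

\subsection{Preliminaries}

Write \eqref{eq:sys} as $\dot x=F(t,x)-k\KK x$, where $\KK:=\diag(B_{\tau(1)},\dots,B_{\tau(N)})(\LL\otimes I_n)$.
By \citep[Section 2.2]{lee}, $\KK$ is similar to $\diag(0,Q)$ with $Q$ positive definite.
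Hence $\R^{nN}=\ker\KK\oplus\im\KK$.
Let $\mathcal P$ be the projection onto $\ker\KK$ along $\im\KK$.
In the original coordinates, the blended dynamics of \citet{lee} is
\begin{equation}\label{eq:blend}
\dot\xi=\mathcal PF(t,\xi),\qquad \xi\in\ker\KK.
\end{equation}
For a linear library, $\dim\ker\KK$ eigenvalues of \eqref{eq:sys} converge to those of \eqref{eq:blend} as $k\to\infty$, and the real parts of the others tend to $-\infty$ \citep[Chapter 2]{kko}.

Let $[W_a\;Z_a]$ be an orthogonal matrix with $\im W_a=\im B_a$, and let the columns of $M$ be a basis of $\bigcap_{i=1}^N\im B_{\tau(i)}$.

\begin{prop1}\label{prop:form}
A curve $\xi=\col(\xi_1,\dots,\xi_N)$ solves \eqref{eq:blend} if and only if
\begin{subequations}\label{eq:free}
\begin{align}
B_{\tau(i)}\sum_j\alpha_{ij}(\xi_j-\xi_i)&=0\quad\text{for all }i,\label{eq:freea}\\
Z_{\tau(i)}^T\big(\dot\xi_i-f_{\tau(i)}(t,\xi_i)\big)&=0\quad\text{for all }i,\label{eq:freeb}\\
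M^T\sum_iB_{\tau(i)}^+\big(\dot\xi_i-f_{\tau(i)}(t,\xi_i)\big)&=0.\label{eq:freec}
\end{align}
\end{subequations}
\end{prop1}

\begin{pf}
Equation \eqref{eq:freea} says that $\xi\in\ker\KK$.
Given this, \eqref{eq:blend} says that $\dot\xi-F$ is orthogonal to $\ker\KK^T$.
A vector $\ell$ lies in $\ker\KK^T$ exactly when $B_{\tau(i)}\ell_i$ does not depend on $i$.
These are the vectors $\ell_i=B_{\tau(i)}^+M\eta+Z_{\tau(i)}\zeta_i$ with arbitrary $\eta$ and $\zeta_i$.\QEDB
\end{pf}

We also use three results from logic.
\begin{enumerate}
\item[(T)] First-order formulas over the reals with algebraic coefficients admit effective quantifier elimination, and such sentences are decidable \citep{tarski}.
\item[(P)] A {\em Post instance} consists of five pairs $(p_j,q_j)$ of words over $\{1,2\}$. A {\em solution} is a nonempty word $j_1\cdots j_\ell$ with $p_{j_1}\cdots p_{j_\ell}=q_{j_1}\cdots q_{j_\ell}$. Existence of a solution is undecidable \citep{neary}.
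\item[(H)] There is a fixed $\delta\ge1$ such that it is undecidable whether an integer polynomial of degree at most $\delta$ in nine variables has a zero in the nonnegative integers. This follows from Matiyasevich's nine unknowns theorem \citep{jones}, applied to one undecidable recursively enumerable set.
\end{enumerate}

\subsection{Coordinate Change for Two Types}

Suppose that a network consists of $N_1\ge1$ agents of type 1 and $N_2\ge1$ agents of type 2.
Partition $\LL$ into blocks $\LL_{ab}$ accordingly, and put $m:=\min\{N_1,N_2\}$.
The next statement is the classical decomposition of two subspaces by principal angles \citep{halmos}, for the quadratic form of $\LL$.

\begin{prop1}\label{prop:angles}
There are bases $\{\phi_p\}$ of $\R^{N_1}$ and $\{\psi_p\}$ of $\R^{N_2}$, and numbers $1=\sigma_1>\sigma_2\ge\dots\ge\sigma_m\ge0$, such that $\col(\phi_1,\psi_1)$ is a multiple of $1_N$ and
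$$\LL_{12}\psi_p=-\sigma_p\LL_{11}\phi_p,\qquad \LL_{21}\phi_p=-\sigma_p\LL_{22}\psi_p,\qquad p\le m.$$
The basis vectors with $p>m$ are annihilated by $\LL_{21}$ or $\LL_{12}$.
Every $\sigma\in[0,1)$ occurs as $\sigma_2$ in some network.
\end{prop1}

\begin{pf}
By connectivity, $\LL_{11}$ and $\LL_{22}$ are positive definite.
Take a singular value decomposition of $-\LL_{11}^{-1/2}\LL_{12}\LL_{22}^{-1/2}$, and multiply its left and right singular vectors by $\LL_{11}^{-1/2}$ and $\LL_{22}^{-1/2}$.
The quadratic form of $\LL$ at $\col(\phi_p,\psi_p)$ equals $2(1-\sigma_p)$.
So $\sigma_p\le1$, with equality only for a constant vector.
The value $1$ occurs because $\LL1_N=0$.
For the last claim, take $\LL_{11}=\LL_{22}=I_2$ and $\LL_{12}=-\frac12\left[\begin{smallmatrix}1+\sigma&1-\sigma\\1-\sigma&1+\sigma\end{smallmatrix}\right]$.\QEDB
\end{pf}

\section{Stability of the Blended Dynamics on Every Network}\label{sec:blended}

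For two types and $\theta\in(0,1)$, define the {\em cluster dynamics} as the blended dynamics of just two linked agents, $(f_1,B_1/\theta)$ and $(f_2,B_2/(1-\theta))$.
Along one of its solutions $(\bar\xi_1,\bar\xi_2)$, let $A_a(t):=(\partial f_a/\partial x)(t,\bar\xi_a(t))$.
With $Z:=\diag(Z_1,Z_2)$, put
\begin{equation}\label{eq:msf}
\AAA(t,\sigma):=Z^T\begin{bmatrix}A_1(t)&0\\0&A_2(t)\end{bmatrix}
\begin{bmatrix}I_n&-\sigma W_1W_1^T\\-\sigma W_2W_2^T&I_n\end{bmatrix}^{-1}Z,\qquad 0\le\sigma<1.
\end{equation}

\begin{thm1}\label{thm:msf}
Consider any network with two possibly nonlinear types, both of which occur.
\begin{enumerate}
\item[(i)] The subspace of $\ker\KK$ on which agents of equal type agree is invariant for \eqref{eq:blend}. The motion on it is the cluster dynamics with $\theta=N_1/N$.
\item[(ii)] Along any solution in this subspace, a constant change of coordinates makes the variational equation of \eqref{eq:blend} block triangular. The diagonal blocks are the linearized cluster dynamics, the matrices $\AAA(t,\sigma_p)$ for $2\le p\le m$, and $N_a-m$ copies of $Z_a^TA_a(t)Z_a$ for $a=1,2$.
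\end{enumerate}
\end{thm1}

The matrices $Z_a^TA_a(t)Z_a$ are the diagonal blocks of $\AAA(t,0)$.
Hence the largest Lyapunov exponent of $\dot\zeta=\AAA(t,\sigma)\zeta$ is a master stability function, and the graph enters only through the numbers $\sigma_p$.
For a linear library we drop the argument $t$ and obtain an exact test.

\begin{thm1}\label{thm:two}
A linear library with two types is blended-stable if and only if
\begin{enumerate}
\item $A_1$ and $A_2$ are Hurwitz,
\item $\AAA(\sigma)$ is Hurwitz for every $\sigma\in[0,1)$, and
\item the cluster dynamics is asymptotically stable for every rational $\theta\in(0,1)$.
\end{enumerate}
For rational data, these conditions are decidable.
\end{thm1}

With one more type, no algorithmic test can exist.

\begin{thm1}\label{thm:three}
From any Post instance one can compute a rational linear library with three types and $n=766$, in which every $A_a$ is Hurwitz and the $B_a$ are fixed diagonal matrices of zeros and ones, such that the following holds.
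\begin{enumerate}
\item[(i)] If the instance has no solution, the library is blended-stable.
\item[(ii)] If it has a solution, the blended dynamics has a positive eigenvalue on some tree with unit weights.
\end{enumerate}
In particular, blended stability is undecidable for three types.
\end{thm1}

In terms of \eqref{eq:sys}, the alternative is as follows.
In case (i), every network is exponentially stable for all sufficiently large $k$.
In case (ii), some network is exponentially unstable for all sufficiently large $k$.
Here and below, undecidability extends to any larger number of types by repeating a type.

\begin{rem1}
\citet{lee} also study the coupling $k\sum_j\alpha_{ij}(C_jx_j-C_ix_i)$.
For linear agents, its system matrix is the transpose of that of \eqref{eq:sys} with data $(A_a^T,C_a)$.
The same decidability thresholds therefore apply to it.
\end{rem1}

\section{Special Cases at Finite Gain}\label{sec:finite}

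\subsection{A Common Coupling Matrix}

A single type $(A,B)$ is plug-and-play stable if and only if $A-\mu B$ is Hurwitz for all $\mu\ge0$, as one sees by diagonalizing $\LL$.
This is decidable by (T).
Now keep the coupling matrix and add a second vector field.

\begin{thm1}\label{thm:common}
There are a dimension $n$ and a diagonal matrix $B$ of zeros and ones with the following property.
From any Post instance one can compute rational Hurwitz matrices $A_1,A_2\in\R^{n\times n}$ such that
\begin{enumerate}
\item[(i)] if the instance has no solution, the library $\{(A_1,B),(A_2,B)\}$ is plug-and-play stable;
\item[(ii)] if it has a solution, \eqref{eq:sys} with $k=1$ has a zero eigenvalue on some tree with rational weights.
\end{enumerate}
In particular, plug-and-play stability is undecidable for two types.
\end{thm1}

\subsection{Identity Coupling}

When $B_a=I_n$, the blended dynamics is the plain average of the vector fields and does not see the graph.
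At finite gain the graph still matters.

\begin{thm1}\label{thm:identity}
There is a dimension $n$ with the following property.
From any polynomial $P$ as in (H) one can compute 24 rational Hurwitz matrices $A_a\in\R^{n\times n}$ such that, with $B_a=I_n$,
\begin{enumerate}
\item[(i)] if $P$ has no zero in the nonnegative integers, the library is plug-and-play stable;
\item[(ii)] if it has one, \eqref{eq:sys} with $k=1$ has a positive eigenvalue on some network.
\end{enumerate}
\end{thm1}

We do not claim that the number 24 is minimal.

\section{Applications}\label{sec:app}

\subsection{Two Complementary Populations}

Let $n=2$, $B_1=\diag(0,1)$, and $B_2=\diag(1,0)$.
By \eqref{eq:free}, the cluster dynamics has $\bar\xi_1=\bar\xi_2$.
Its vector field takes the first component from $f_1$ and the second from $f_2$, for every $\theta$.
If $[a_{ij}]$ is the Jacobian of this field, then \eqref{eq:msf} becomes
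$$\AAA=\begin{bmatrix}a_{11}&\sigma a_{12}\\ \sigma a_{21}&a_{22}\end{bmatrix}.$$
For linear agents, every network containing both types thus has asymptotically stable blended dynamics if and only if $a_{11}<0$, $a_{22}<0$, and $a_{11}a_{22}>a_{12}a_{21}$.
For a periodic orbit of the cluster dynamics, the same planar family gives the transverse Floquet multipliers on every network.

\subsection{Plug-and-play Certificates}

\begin{cor1}
Consider blended stability for three types, plug-and-play stability for two types with a common coupling matrix, or plug-and-play stability for 24 types with identity coupling.
In each case the following holds for rational linear libraries.
\begin{enumerate}
\item[(i)] An algorithm that accepts only stable libraries, and may run forever, fails to accept infinitely many stable libraries.
\item[(ii)] No computable function of the library bounds the size of a smallest failing network.
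\item[(iii)] No algorithm turns each library into a semi-algebraic family of matrices, described with algebraic coefficients, that are all Hurwitz exactly when the library is stable.
\end{enumerate}
\end{cor1}

\begin{pf}
For fixed $N$, existence of a failing network is a first-order sentence over the reals.
For the blended dynamics, note that $\lambda$ is an eigenvalue if and only if $(\lambda I-\diag(A_{\tau(i)}))\xi\in\im\KK$ for some nonzero complex $\xi\in\ker\KK$.
By (T), we can therefore test $N=1,2,\dots$ in turn.
A computable bound on $N$ would make this a decision procedure.
So would an algorithm, run in parallel, that accepts all but finitely many stable libraries and no others.
A family as in (iii) would give a decision procedure directly by (T).\QEDB
\end{pf}

Part (i) covers every hierarchy of linear matrix inequalities, multipliers, or sum-of-squares storage functions whose levels can be generated and checked by an algorithm.
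Part (iii) is the precise sense in which the master stability test cannot be extended past the thresholds.

\subsection{A Remark on Stability Margins}

Our theorems concern exact stability.
The stable libraries that we construct come with no decay rate that is uniform over networks.
The results therefore do not exclude tests that may be inconclusive near the stability boundary, or exact tests for agents of low order.

\section{Conclusion}

For linear agents on connected undirected graphs, stability of the blended dynamics on all networks can be decided for two types and not for three.
At finite gain, stability of all networks can be decided for one type and not for two.
Two questions remain open.
One is whether two types already give undecidability under identity coupling.
The other is whether the zero eigenvalue in Theorem \ref{thm:common} can be replaced by a positive one.

\appendix

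\section{Proofs}

\subsection{Proof of Theorem \ref{thm:msf}}

If $\xi_i=\bar\xi_{\tau(i)}$ for all $i$, then \eqref{eq:free} becomes
$$B_a(\bar\xi_1-\bar\xi_2)=0,\qquad Z_a^T(\dot{\bar\xi}_a-f_a)=0\quad(a=1,2),\qquad M^T\sum_{a}N_aB_a^+(\dot{\bar\xi}_a-f_a)=0.$$
By Proposition \ref{prop:form}, these are the equations of the cluster dynamics.
Uniqueness of solutions gives (i).

Since $\mathcal P$ is constant, the variational equation is \eqref{eq:free} with $f_a$ replaced by $A_a(t)x$.
Expand the type-1 part of its state as $\sum_p\phi_p\otimes u_p$ and the type-2 part as $\sum_p\psi_p\otimes v_p$.
By Proposition \ref{prop:angles} and the invertibility of $\LL_{aa}$, equations \eqref{eq:freea} and \eqref{eq:freeb} split into
\begin{gather*}
B_1(u_p-\sigma_pv_p)=0,\qquad B_2(v_p-\sigma_pu_p)=0,\\
Z_1^T(\dot u_p-A_1u_p)=0,\qquad Z_2^T(\dot v_p-A_2v_p)=0.
\end{gather*}
For $p>m$, only the equations of the larger population are present, with $\sigma_p=0$.

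For $2\le p\le m$, put $\zeta_p:=\col(Z_1^Tu_p,Z_2^Tv_p)$.
The first line is equivalent to
$$\col(u_p-\sigma_pW_1W_1^Tv_p,\;v_p-\sigma_pW_2W_2^Tu_p)=Z\zeta_p.$$
As $\sigma_p<1$, the vector $\zeta_p$ is a free coordinate for this mode, and the second line reads $\dot\zeta_p=\AAA(t,\sigma_p)\zeta_p$.
For $p>m$, the coefficient has the form $Z_a\zeta_p$, and $\dot\zeta_p=Z_a^TA_aZ_a\zeta_p$.
So each mode with $p\ge2$ evolves autonomously.
When all of them vanish, what remains is the mode $p=1$, which is the subspace in (i).
This proves (ii).\QEDB

\subsection{Proof of Theorem \ref{thm:two}}

For networks containing both types, Theorem \ref{thm:msf} shows that conditions (2) and (3) are sufficient.
They are necessary because every $\sigma\in[0,1)$ and every rational $\theta\in(0,1)$ occurs.
If only type $a$ occurs, expand \eqref{eq:free} in eigenvectors of $\LL$.
This gives one block $A_a$ and $N-1$ blocks $Z_a^TA_aZ_a$.
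The latter are covered by $\AAA(0)$, so only condition (1) is added.

Conditions (1) and (2) are decidable by (T).
Also by (T), the set of real $\theta\in(0,1)$ at which the cluster dynamics is not asymptotically stable is a computable finite union of algebraic points and open intervals.
Condition (3) holds exactly when there is no interval and none of the points is rational.
Rationality can be read from the minimal polynomials.\QEDB

\subsection{Proof of Theorem \ref{thm:three}}\label{app:three}

{\em Step 1: Encoding the instance.}
Let $[p]$ be the value of the word $p$ in base 3.
This value determines $p$, because the digit 0 is not used.
Following \citet{paterson}, put
$$\beta=(0,0,1,1),\qquad
G_j=\begin{bmatrix}3^{|p_j|}&0&0&0\\0&3^{|q_j|}&0&0\\ {[p_j]}&[q_j]&1&0\\0&0&0&0\end{bmatrix},\qquad h=\col(1,-1,0,1).$$
For a nonempty word $v$ over $\{1,\dots,5\}$, the integer $\Delta(v):=\beta G_vh$ is the difference of the values of the two concatenations.
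Also $\Delta(\emptyset)=1$.
Hence $\Delta(v)=0$ exactly when $v$ is a solution.
With $\hat\beta=(1,\beta\otimes\beta)$, $\hat G_j=\diag(1,G_j\otimes G_j)$, and $\hat h=\col(1,-2h\otimes h)$, we have
$$\hat\beta\hat G_v\hat h=1-2\Delta(v)^2.$$
This is positive for solutions and negative for all other words.

Encode the letter $j$ as the sign word $({+}{+})^{j-1}{-}{-}$, and call ${+}{-}$ and ${-}{+}$ the {\em stop words}.
None of these seven words is a prefix of another.
A sign word is {\em complete} if it is the code of some $v$ followed by one stop word.
No complete word is a proper prefix of another.

The seven words have 14 proper prefixes, including $\emptyset$.
Define matrices $T_+,T_-$ with blocks of size 17, indexed by these prefixes and one extra symbol $*$.
For a prefix $q$ and a sign $e$, block row $q$ of $T_e$ contains
\begin{itemize}
\item $I$ in column $qe$, if $qe$ is again a proper prefix;
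\item $\hat G_j$ in column $\emptyset$, if $qe$ is the code of $j$;
\item $I$ in column $*$, if $qe$ is a stop word.
\end{itemize}
All other blocks vanish.
Let $c\in\R^{255}$ contain $\hat\beta^T$ in block $\emptyset$, and let $b\in\R^{255}$ contain $\hat h$ in block $*$, with zeros elsewhere.
Rescale $T_\pm$, $b$, and $c$ by positive rationals so that their norms are at most $1/2$.
Then $g(w):=c^TT_wb$ vanishes unless $w$ is complete, and in that case it is a positive multiple of $1-2\Delta(v)^2$.
Moreover, $|g(w)|\le2^{-|w|}/4$.

{\em Step 2: The agents.}
Index the types by $\mathbb Z_3$ and identify the signs with $\pm1\in\mathbb Z_3$.
The state is $(s,u^0,u^1,u^2)\in\R\times(\R^{255})^3$.
The uncoupled dynamics of type $a$ is
$$\dot s=c^Tu^a,\qquad \dot u^a=-u^a-cs,\qquad \dot u^{a-e}=-u^{a-e}+T_e(u^a+bs)\quad(e=\pm1),$$
and $B_a$ is the coordinate projection onto $(s,u^a)$.
The eigenvalues of $A_a$ are $-1$ and the roots of $\lambda^2+\lambda+\|c\|^2$, and $Z_a^TA_aZ_a=-I$.
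By the proof of Theorem \ref{thm:two}, networks with a single type have asymptotically stable blended dynamics.
From now on, at least two types occur.

{\em Step 3: The characteristic equation.}
Consider the random walk that steps from $i$ to $j$ with probability $\alpha_{ij}/\sum_l\alpha_{il}$.
Let $H_{ij}$ be the probability that, starting at $i$, its first node of a type other than $\tau(i)$ is $j$.
The matrix $H$ is stochastic.
Equation \eqref{eq:freea} says that all $s_i$ equal one number $s$, and that $i\mapsto u_i^a$ is harmonic at the nodes of type $a$.
Hence
$$y_i:=u_i^{\tau(i)}=\sum_jH_{ij}u_j^{\tau(i)}.$$
The images of the occurring $B_a$ intersect in the $s$-axis.
So \eqref{eq:freeb} and \eqref{eq:freec} read
$$\dot u_j^a=-u_j^a+T_{\tau(j)-a}(y_j+bs)\quad(a\ne\tau(j)),\qquad \dot s=\frac1N\sum_ic^Ty_i.$$

Let ${\rm Re}\,\lambda\ge0$ and $\mu:=1/(1+\lambda)$.
For given $s$, the eigenvector equations for the $u_j^a$ form a fixed-point problem with contraction factor at most $1/2$ in the norm $\max_{j,a}\|u_j^a\|$.
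Its unique solution satisfies
$$y_i=\mu\sum_jH_{ij}T_{\tau(j)-\tau(i)}(y_j+bs)=s\sum_{w\ne\emptyset}\pi_i(w)\mu^{|w|}T_wb.$$
Here $\pi_i(w)$ is the probability that the first $|w|$ changes of type along the walk from $i$ have the increments listed in $w$.
Put $\pi(w):=\frac1N\sum_i\pi_i(w)$.
Then $\lambda$ is an eigenvalue if and only if
\begin{equation}\label{eq:char}
\lambda=\Gamma(\lambda):=\sum_{w\ne\emptyset}\pi(w)g(w)\mu^{|w|}.
\end{equation}
Since $\sum_{|w|=\ell}\pi(w)=1$ and $|\mu^\ell-1|\le\ell|\lambda|$,
\begin{equation}\label{eq:lip}
|\Gamma(\lambda)-\Gamma(0)|\le\frac{|\lambda|}4\sum_{\ell\ge1}\ell2^{-\ell}=\frac{|\lambda|}2.
\end{equation}

{\em Step 4: No solution.}
In this case $g\le0$, and $g<0$ on both stop words.
Some edge joins two different types, and crossing it forth and back spells a stop word.
Hence $\Gamma(0)<0$ on every network under consideration.
For ${\rm Re}\,\lambda\ge0$ this gives $|\lambda-\Gamma(0)|>|\lambda|$, so \eqref{eq:char} would contradict \eqref{eq:lip}.
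This proves (i).

{\em Step 5: A solution.}
Now $g(w)>0$ for some complete word $w=e_1\cdots e_\ell$.
Take the $D$-ary tree of depth $\ell$.
Give the root type $0$, and the nodes at depth $j$ type $e_1+\dots+e_j$.
Attach $D^{\ell+1}$ further leaves of type $0$ to the root.
A walk from one of these leaves spells $w$ with probability at least $(D/(D+1))^{\ell-1}$.
Their share of all nodes tends to $1$ as $D\to\infty$, so $\pi(w)\to1$.
Distinct complete words describe disjoint events, and $|g|\le1$.
Therefore
$$\Gamma(0)\ge\pi(w)g(w)-(1-\pi(w))>0$$
for large $D$.
As $\Gamma$ is continuous and bounded on $[0,\infty)$, equation \eqref{eq:char} has a positive root.\QEDB

\subsection{Two Lemmas for Finite Gain}

The gain can be absorbed into the weights, so we set $k=1$ in the remaining proofs.

\begin{lem1}\label{lem:schur}
Let $J=[J_{ab}]_{a,b=1,2}$ be a real block matrix with $J_{22}+J_{22}^T\preceq-I$ and $\|J_{12}\|\|J_{21}\|\le1/8$.
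Put $S(\lambda):=J_{11}+J_{12}(\lambda I-J_{22})^{-1}J_{21}$, and assume that $S(0)$ is symmetric.
\begin{enumerate}
\item[(a)] If $S(0)$ is negative definite, then $J$ is Hurwitz.
\item[(b)] If $S(0)$ is singular, then $J$ is singular.
\item[(c)] If $S(0)$ has a positive eigenvalue and $S(\lambda)$ is symmetric for all real $\lambda\ge0$, then $J$ has a positive eigenvalue.
\end{enumerate}
\end{lem1}

\begin{pf}
Let ${\rm Re}\,\lambda\ge0$.
Then $\|(\lambda I-J_{22})^{-1}\|\le2$, and $\lambda$ is an eigenvalue of $J$ if and only if it is an eigenvalue of $S(\lambda)$.
This gives (b).
The resolvent identity gives $\|S(\lambda)-S(0)\|\le|\lambda|/2$.
If $S(\lambda)z=\lambda z$ with $\|z\|=1$, then $|\lambda-z^*S(0)z|\le|\lambda|/2$.
This is impossible when $z^*S(0)z<0$, which gives (a).
In case (c), the largest eigenvalue of $S(\lambda)$ is continuous and bounded on $[0,\infty)$ and positive at $0$, so it has a positive fixed point.\QEDB
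\end{pf}

For a network with two types, let $\Pi$ be the diagonal indicator matrix of type 1, and let $\bar\Pi:=I-\Pi$.

\begin{lem1}\label{lem:real}
Let $\mathcal E$ be a finite system of homogeneous linear equations in unknown vectors of $\R^N$, whose coefficients are rational combinations of words in the symbols $\LL$ and $\Pi$.
One can compute two types with a common diagonal coupling matrix of zeros and ones, such that the following holds on every network.
The system \eqref{eq:sys} is asymptotically stable if $\mathcal E$ has only the zero solution, and it has a zero eigenvalue otherwise.
\end{lem1}

\begin{pf}
Introduce a new unknown for each suffix of each word, applied to each original unknown, with a defining equation $v'=\Pi v$ or $v'=\LL v$.
The solution space is unchanged up to isomorphism.
Stack the unknowns node by node into a vector $v$, and abbreviate $\LL\otimes I$ to $\LL$.
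The system takes the form
$$\tfrac14Cv+D(I+\LL)v=0,$$
where $C$ and $D$ are block diagonal, with rational blocks that depend only on the type.
Scale the equations so that these blocks have norm at most $1/4$.
With $e:=Cv+Dz$, consider
$$\dot z=-D^Te-\tfrac14\tilde v,\qquad \dot v=-(I+\LL)v+\tfrac14z,\qquad \dot{\tilde v}=-(I+\LL)\tilde v+C^Te.$$
This is \eqref{eq:sys} with two types and $B=\diag(0,I,I)$.

Apply Lemma \ref{lem:schur} with $z$ as the first block.
We have $J_{22}+J_{22}^T\preceq-I$, and both $\|J_{12}\|^2$ and $\|J_{21}\|^2$ are at most $1/16+1/256$.
Eliminating $v$ and $\tilde v$ gives
$$S(0)=-E^TE,\qquad E:=\tfrac14C(I+\LL)^{-1}+D.$$
Finally, $E$ is injective exactly when $\mathcal E$ has only the zero solution.\QEDB
\end{pf}

\subsection{Proof of Theorem \ref{thm:common}}

By Lemma \ref{lem:real}, it suffices to build a system $\mathcal E$ that has a nonzero solution on some network exactly when the Post instance has a solution.

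{\em Step 1: Many labels from two types.}
Let $l_1,\dots,l_{21}$ be the Lagrange polynomials for the points $1,1/2,\dots,1/21$, so that $l_m(1/m)=1$.
Define
$$\Theta:=\Pi\LL\bar\Pi\LL\Pi,\qquad \LL':=\LL-\Pi\LL\Pi+\Pi,\qquad P_m:=\Pi\,l_m(\Theta).$$
These matrices are symmetric, and $\sum_mP_m=\Pi$.
Call $v\in\R^N$ {\em regular} if, for every $m$,
\begin{equation}\label{eq:reg}
\Theta P_mv=m^{-1}P_mv,\qquad \LL'(I-m\bar\Pi\LL)P_mv=0.
\end{equation}
We need three facts.

(R1) {\em On any network, if $v$ is regular, then $P_mv$ is its orthogonal projection onto $\ker(\Theta-m^{-1}I)$.}
Indeed, the terms of $v=\bar\Pi v+\sum_mP_mv$ lie in the eigenspaces of $\Theta$ for the distinct values $0$ and $1/m$.

(R2) {\em If $\Pi\LL\Pi1_N=\Pi1_N$, there are disjoint sets $V_m$ of type-1 nodes such that $P_m$ acts on every regular vector as the indicator matrix of $V_m$.}
The hypothesis says that each type-1 node has total weight $1$ towards type 2.
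Then $\LL'$ is the Laplacian of the graph with the edges between type-1 nodes removed.
For a type-2 node $j$, let $d_j$ be its total weight towards type 1.
Let $V_m$ consist of the type-1 nodes all of whose type-2 neighbors have $d_j=1/m$.
These sets are disjoint, since each type-1 node has a type-2 neighbor.
For regular $v$, the vector $w:=(I-m\bar\Pi\LL)P_mv$ agrees with $P_mv$ on type 1.
By \eqref{eq:reg}, it takes equal values at the ends of every edge between the two types.
At a type-2 node $j$ we thus get
$$w_j=m\sum_{\tau(i)=1}\alpha_{ij}w_i=md_jw_j.$$
So $P_mv$ vanishes outside $V_m$, and $\sum_mP_mv=\Pi v$ gives the claim.

(R3) {\em Suppose each type-1 node has a label $m$ and carries $m$ leaves of type 2, attached with weight $1/m$, and that there are no other type-2 nodes. Then $P_m$ is the indicator matrix of the label $m$, and every vector is regular.}
Here $\Theta$ is diagonal, with entry $1/m$ at label $m$.
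The vector $w$ above is constant on each star formed by a node and its leaves, and $\LL'$ is the Laplacian of the union of these stars.

{\em Step 2: The equations.}
Identify the 21 labels with pairs of a {\em phase} $\phi\in\mathbb Z_3$ and a {\em role} $\rho\in\{1,\dots,5,\sS,\sE\}$.
The roles $\sS$ and $\sE$ stand for start and end.
Let $U_\phi$ be the sum of the $P_m$ with phase $\phi$, and $Y_\rho$ the sum of those with role $\rho$.
Put $X:=-\sum_\phi U_{\phi+1}\LL U_\phi$.

Extend the data of Appendix \ref{app:three} by a counter:
$$\tilde G_j=\diag(G_j,1),\qquad \tilde\beta=(\beta,0),\qquad \tilde h=\col(h,0),\qquad \varepsilon=(0,0,0,0,1).$$
Fix an integer $\kappa>\max_j\|\tilde G_j\|^2$.
The unknowns are $s\in\R^N$ and $y,u\in\R^{N\times5}$.
The system $\mathcal E$ consists of
\begin{gather}
\LL s=0,\qquad \Pi\LL\Pi s=\Pi s,\qquad \prod_m(\bar\Pi\LL\bar\Pi-m^{-1}I)\,\bar\Pi s=0,\label{eq:E1}\\
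Xs=\kappa(\Pi-Y_\sS)s,\qquad X^Ts=(\Pi-Y_\sE)s,\label{eq:E2}\\
Xy=\kappa u,\qquad X^Tu=y,\label{eq:E3}\\
y=Y_\sS s\tilde\beta+\sum_{j=1}^5Y_j(u\tilde G_j+s\varepsilon),\qquad Y_\sE u\tilde h=0,\label{eq:E4}
\end{gather}
together with the regularity of $v$ and of $\LL U_\phi v$, for every $\phi$ and every column $v$ of $s$, $y$, and $u$.
Only numerical coefficients depend on the instance, so Lemma \ref{lem:real} yields a fixed $n$ and a fixed $B$.
By \eqref{eq:E3}, with the Frobenius inner product,
\begin{equation}\label{eq:iso}
\|y\|_F^2=\langle u,Xy\rangle=\kappa\|u\|_F^2.
\end{equation}

{\em Step 3: A nonzero solution of $\mathcal E$ solves the instance.}
Suppose first that $s=0$.
Then \eqref{eq:E4} and (R1) give $\|y\|_F^2\le\max_j\|\tilde G_j\|^2\|u\|_F^2$.
With \eqref{eq:iso}, this forces $u=y=0$.
By \eqref{eq:E1}, a nonzero solution can therefore be scaled so that $s=1_N$.
The last equation of \eqref{eq:E1} shows that type 1 occurs, and the second that (R2) applies.
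Since $1_N$ is regular, the sets $V_m$ partition the type-1 nodes, so each of these nodes has a phase and a role.
By the regularity requirements, every $P_m$ in \eqref{eq:E2}--\eqref{eq:E4} may be replaced by the indicator matrix of $V_m$.

Write $j\to i$ if $i$ and $j$ are adjacent type-1 nodes and the phase of $i$ exceeds that of $j$ by one.
After the replacement, $X_{ij}=\alpha_{ij}$ if $j\to i$, and $X_{ij}=0$ otherwise.
By \eqref{eq:E2}, the incoming weight of a type-1 node is $0$ if it is a start node and $\kappa$ otherwise.
Its outgoing weight is $0$ if it is an end node and $1$ otherwise.
Writing $u_i$ and $y_j$ for rows, we obtain from \eqref{eq:iso}
$$\sum_{j\to i}\alpha_{ij}\|u_i-y_j\|^2\le\kappa\|u\|_F^2+\|y\|_F^2-2\langle u,Xy\rangle=0.$$
So $u_i=y_j$ along every arrow.

A directed cycle would contain only the roles $1,\dots,5$.
By \eqref{eq:E4}, the fifth entry of $y$ would increase by one along each of its arrows.
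Hence there is no directed cycle, and a maximal directed path runs from a start node to an end node.
Let $v$ be the word of the roles in between.
By \eqref{eq:E4}, the row of $u$ at the end node is $(\beta G_v,|v|)$, and $\Delta(v)=0$.
Thus $v$ is a solution.

This argument also shows that a one-node network admits only the zero solution of $\mathcal E$.
So $A_1$ and $A_2$ are always Hurwitz.

{\em Step 4: The converse.}
Let $j_1\cdots j_\ell$ be a solution.
Take the $\kappa$-ary tree of depth $\ell+1$, with unit weights and type-1 nodes.
Call the distance of a node from the bottom level its height.
A node of height $q$ receives the phase $q$ modulo 3.
Its role is $\sS$ for $q=0$, $j_q$ for $1\le q\le\ell$, and $\sE$ for the root.
Attach type-2 leaves as in (R3).

Set $s=1_N$.
At height $q\le\ell$, put $y_i=(\beta G_{j_1\cdots j_q},q)$.
At height $q\ge1$, let $u_i$ be the common value of $y$ at the children of $i$.
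Let all other rows vanish.
The arrows point from children to parents, and \eqref{eq:E1}--\eqref{eq:E4} follow from (R3).\QEDB

\subsection{Proof of Theorem \ref{thm:identity}}

{\em Step 1: Encoding the polynomial.}
We adapt the device of \citet{richardson}, with one extra variable that keeps all coefficients rational.
For $t=(t_0,\dots,t_9)$, let $\hat P(t)$ be the homogeneous polynomial $t_0^\delta P(t_1/t_0,\dots,t_9/t_0)$.
Compute an integer $\Lambda_0\ge1$ such that $\Lambda(t):=\Lambda_0(1+\|t\|^2)^\delta$ satisfies
$$|\hat P(t')-\hat P(t)|\le\Lambda(t)\|t'-t\|_\infty\qquad\text{whenever }\|t'-t\|_\infty\le1.$$
Put
$$\varphi(t):=1-(t_0-3)^2-\hat P(t)^2-4\Lambda(t)^2\sum_{a=0}^9\sin^2t_a.$$

We claim that $\varphi$ is positive somewhere on $[0,\infty)^{10}$ if and only if $P$ has a zero in the nonnegative integers.
If $m$ is such a zero, then $\varphi(\pi,\pi m)=1-(\pi-3)^2>0$.
Conversely, let $t\ge0$ and $\varphi(t)>0$.
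Then $|\sin t_a|<1/(2\Lambda(t))$, so $|t_a-\pi m_a|<1/\Lambda(t)$ for some integers $m_a\ge0$.
Since $2<t_0<4$, we have $m_0=1$.
Hence $\pi^\delta|P(m_1,\dots,m_9)|\le|\hat P(t)|+1<2$, and this integer value of $P$ is zero.

The function $\varphi$ is a rational combination of the linearly independent functions $t^\nu$, $t^\nu\cos2t_a$, and $t^\nu\sin2t_a$, where the multi-index $\nu$ has degree at most $4\delta$.
The column $\Psi$ of these functions satisfies $\partial\Psi/\partial t_a=F_a\Psi$ with commuting integer matrices $F_a$.
Therefore
$$\varphi(t)=c^T\exp\Big(\sum_{a=0}^9t_aF_a\Big)b$$
with rational $b$ and $c$, in a dimension that depends only on $\delta$.
Multiplying $\varphi$ and its argument by positive rationals preserves the claim.
So we may assume $\|F_a\|\le1/2$ and $\|b\|,\|c\|\le1/4$.

{\em Step 2: The agents.}
A type is a pair of a role $\rho\in\{0,\dots,9,\sS,\sE\}$ and a sign $\epsilon=\pm1$.
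Put $F_\sS=F_\sE=0$, and let $\chi^\sS$ and $\chi^\sE$ be the indicators of these two roles.
The uncoupled dynamics, with scalar $s$ and $q$, is
\begin{align*}
\dot s&=\chi^\sS c^Ty+\chi^\sE b^T\tilde y+\tfrac\epsilon4q, & \dot q&=-q-\tfrac\epsilon4s,\\
\dot y&=(F_\rho-I)y+\chi^\sE bs, & \dot{\tilde y}&=(F_\rho^T-I)\tilde y+\chi^\sS cs.
\end{align*}
All coordinates are coupled.
Take the variables $s_i$ as the first block in Lemma \ref{lem:schur}.
Then $J_{22}+J_{22}^T\preceq-I$, and both $\|J_{12}\|^2$ and $\|J_{21}\|^2$ are at most $1/8$.
Read $\chi^\sS$ and $\chi^\sE$ as diagonal $N\times N$ matrices, and put $\Sigma:=\diag(\epsilon_i)$.
Then
\begin{align*}
S(\lambda)&=-\LL+K(\lambda)+K(\lambda)^T-\tfrac1{16}\Sigma\big((1+\lambda)I+\LL\big)^{-1}\Sigma,\\
K(\lambda)&:=(\chi^\sS\otimes c^T)\big((1+\lambda)I+\LL\otimes I-\diag(F_{\rho(i)})\big)^{-1}(\chi^\sE\otimes b).
\end{align*}
The matrix $S(\lambda)$ is symmetric.
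For one agent, $K=0$ and $S(0)=-1/16$, so every $A_a$ is Hurwitz.

{\em Step 3: $P$ has no zero.}
Let $X_t$ be the continuous-time Markov chain with generator $-\LL$.
Let $o(t)\in[0,\infty)^{10}$ list the times it has spent in the roles $0,\dots,9$ up to time $t$.
Since the $F_a$ commute, the Feynman--Kac formula gives, for $K:=K(0)$,
$$K_{ij}=\chi_i^\sS\chi_j^\sE\int_0^\infty e^{-t}\,\mathbb E_i\big[\varphi(o(t))\,\mathbf 1_{\{X_t=j\}}\big]\,dt.$$
We have $-e^{t/2}/16\le\varphi(o(t))\le0$.
Hence $0\le-K_{ij}\le R_{ij}/8$, where $R:=(I+2\LL)^{-1}$ is symmetric and stochastic.
For every $s\in\R^N$,
$$2s^TKs\le\sum_{i,j}|K_{ij}|(s_i-s_j)^2\le\tfrac18\sum_{i,j}R_{ij}(s_i-s_j)^2=\tfrac14s^T(I-R)s\le\tfrac12s^T\LL s.$$
Therefore $S(0)\preceq-\frac1{16}\Sigma(I+\LL)^{-1}\Sigma\prec0$ on every network.
Lemma \ref{lem:schur}(a) proves (i).

{\em Step 4: $P$ has a zero.}
Choose $t^*\ge0$ with $\varphi(t^*)>0$.
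For a positive integer $\kappa$, let $a_1,\dots,a_\ell$ list each role $a\in\{0,\dots,9\}$ exactly $\lfloor\kappa t_a^*\rfloor$ times.
Take the $D$-ary tree of depth $\ell+1$ with all weights $\kappa/D$.
Give the root the role $\sS$, the nodes at depth $j$ the role $a_j$, and the leaves the role $\sE$.
The matrix $K$ does not depend on the signs.
By the symmetry of the tree, $\vartheta:=1_N^TK1_N$ equals $c^Ty_0$, where
\begin{gather*}
(1+\kappa)y_0=\kappa y_1,\qquad y_{\ell+1}-b=\tfrac\kappa D(y_\ell-y_{\ell+1}),\\
\big((1+\kappa)I-F_{a_j}\big)y_j-\kappa y_{j+1}=\tfrac\kappa D(y_{j-1}-y_j),\qquad 1\le j\le\ell.
\end{gather*}
As $D\to\infty$, this system tends to an invertible block triangular one.
Hence
$$\vartheta\to\frac\kappa{1+\kappa}\,c^T\prod_{j=1}^\ell\Big(I+\frac{I-F_{a_j}}\kappa\Big)^{-1}b.$$
As $\kappa\to\infty$, the right-hand side tends to $e^{-\sum_at_a^*}\varphi(t^*)>0$.
Fix $\kappa$, and then $D$, so that $\vartheta>0$.

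Finally, take two copies of this tree, one with all signs $+1$ and one with all signs $-1$.
Join each node to its twin by an edge of weight $\omega$.
These edges do not act on vectors that agree on twins, so $1_N^TK1_N=2\vartheta$ in the new network.
Moreover, $\LL\Sigma1_N=2\omega\Sigma1_N$.
It follows that
$$1_N^TS(0)1_N=4\vartheta-\frac N{16(1+2\omega)},$$
which is positive for large $\omega$.
Lemma \ref{lem:schur}(c) proves (ii).\QEDB

\end{document}
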